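\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Ck}{\mathcal{C}_k^{+}}
\newcommand{\Fk}{\mathcal{F}_k}

\title{Sample-Optimal Learning of Positive One-Hidden-Layer ReLU Networks\\ in High Dimensions and Polynomial Time}
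\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider PAC learning of positive combinations of $k$ ReLUs on $\R^d$ from Gaussian examples with additive label noise, with no assumption on the weight matrix. We give an algorithm that reaches $L_2$-error $\eps$ in time $\poly(d,k,1/\eps)$ from $O(dk/\eps^2)+\poly(k/\eps)$ samples. Earlier algorithms for this class, including the recent fully polynomial ones, have sample bounds in which the dimension is multiplied by an unspecified polynomial in $k/\eps$. More precisely, for a normalized target, noise level $\sigma\le1$, and $\kappa=\min\{k,1/\eps^2\}$, the part of our bound that depends on the dimension is
\[
O\big(d\kappa\sigma^2/\eps^2+d(\kappa/\eps)^{2/3}\log^2(1/\eps)\big).
\]
We prove an information-theoretic lower bound, for $k\ge2$ and $\sigma>0$, that matches the first term up to a universal constant and the second up to logarithmic factors in $1/\eps$ and $1/\sigma$. The learner can be made proper in additional time $(k/\eps)^{O(k^2)}$ with the same sample bound.
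\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

One-hidden-layer ReLU networks with Gaussian inputs are a standard test case for the theory of learning neural networks. This paper concerns networks with positive coefficients. Their weight vectors may be linearly dependent or arbitrarily close to each other.

\begin{definition}[Positive ReLU networks]
Let $\phi(t)=\max\{0,t\}$. The class $\Ck$ consists of the functions $f(x)=\sum_{i=1}^k\alpha_i\phi(\ip{w_i}{x})$ with $\alpha_i\ge0$ and unit vectors $w_i\in\R^d$. We write $\Fk$ for the subclass with $\sum_i\alpha_i\le1$.
\end{definition}

Diakonikolas, Kane, Kontonis, and Zarifis~\cite{DKKZ20} showed that $\Ck$ is properly learnable from $\tilde O(d)\cdot\poly(k/\eps)$ samples in time $\poly(d/\eps)+(k/\eps)^{O(k^2)}$. Later work concentrated on the running time, which has recently been brought down to $\poly(d,k,1/\eps)$ for improper learning~\cite{DDWZ26,Zhe26}.

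These results do not say how much data an efficient learner needs. The class has about $dk$ parameters, which suggests $dk/\eps^2$ samples. It is not clear that an efficient algorithm can meet this bound. With so few samples, low-order moments do not reveal the span of the weight vectors to accuracy $\eps$, and moments of higher order seem to require a number of samples superlinear in $d$. We show that the bound can be met in high dimensions.

\subsection{Our Results}

We use the learning model of~\cite{DKKZ20}.

\begin{definition}[PAC learning with additive noise]\label{def:pac}
The learner is given $k$, $\eps\in(0,1/2]$, $\sigma\ge0$, and independent examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f(x)+\xi$. Here $f\in\Ck$ is unknown, and $\xi$ is independent of $x$ and satisfies $\E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. With probability at least $9/10$, the learner must output $h$ with $\E[(f-h)^2]\le\eps^2(\E[f^2]+\sigma^2)$.
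\end{definition}

Throughout the paper, $\kappa=\min\{k,1/\eps^2\}$.

\begin{theorem}[Sample-Optimal Learner for $\Ck$]\label{thm:main}
There is a PAC learner for $\Ck$ that draws
\[
O(d\kappa/\eps^2)+\poly(k/\eps)
\]
examples and runs in time $\poly(d,k,1/\eps)$. There is also a proper PAC learner with the same sample bound and running time $\poly(d/\eps)+(k/\eps)^{O(k^2)}$.
\end{theorem}

The constant in the leading term is universal, and there are no hidden logarithms. The second statement keeps the properness and running time of the main theorem of~\cite{DKKZ20} and replaces its sample bound. The first obtains the new sample bound in fully polynomial time. The leading term cannot be improved, even with unlimited computation.

\begin{theorem}[Sample Complexity Lower Bound for $\Ck$]\label{thm:lb-inf}
There is a universal constant $C$ such that, for $k\ge2$, $\eps\le1/C$, and $d\ge C\kappa$, every PAC learner for $\Ck$ needs $\Omega(d\kappa/\eps^2)$ examples.
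\end{theorem}

Thus, when $k$ and $1/\eps$ are at most a small fixed power of $d$, the sample complexity is $\Theta(d\kappa/\eps^2)$, and it is attained in polynomial time.

Both theorems follow from finer statements that track the noise level (Theorems~\ref{thm:alg} and~\ref{thm:lb}). For targets in $\Fk$, noise $\sigma\le1$, and absolute error $\eps$, the number of samples per dimension is governed by
\[
\frac{\kappa\sigma^2}{\eps^2}+\Big(\frac{\kappa}{\eps}\Big)^{2/3}.
\]
Our bounds on the first term agree up to a constant. Our bounds on the second agree up to a factor $O(\log^2(1/\eps)\log^{3/2}(2/\sigma))$. In particular, with exact labels, $O(d(k/\eps)^{2/3}\log^2(1/\eps))+\poly(k/\eps)$ samples suffice in polynomial time.

The results have three limitations. The additive $\poly(k/\eps)$ term has a large exponent, so we claim optimality only for $d\ge\poly(k/\eps)$. The lower bound needs $\sigma>0$. Finally, the hypothesis of the fully polynomial learner can be evaluated in polynomial time, but it is not a one-hidden-layer network.

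\subsection{Our Techniques}

Given a subspace $U$, write $x=(x_U,z)$ with $z\in U^\perp$. The algorithm of~\cite{DKKZ20} obtains $U$ from the degree-$2$ Chow matrix $\E[f(x)(xx^T-I)]$ and then fits a function of $x_U$. We instead fit a function that is \emph{affine in $z$}, with coefficients that depend on $x_U$. Given suitable features of $x_U$, this is a matrix regression problem of rank $k$, and with $n$ samples it has squared error $O(kd/n)$.

It remains to control the part of $f$ of Hermite degree at least two in $z$. Our main structural result, Lemma~\ref{lem:dim}, shows that three quarters of its squared norm lies in degree exactly two. The lemma then bounds this part by a sum of $k$ terms, one for each unit. The term of a unit with coefficient $\alpha$, at distance $\rho$ from $U$, is $\alpha\rho$ times the \emph{spectral} norm of a Chow matrix localized to a slab around the hyperplane of that unit. Principal component analysis controls spectral norms, so no further factor of $k$ is lost.

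The following calculation explains the rate. Let $\lambda=\sqrt{d/n}$ and $\sigma=1$. The Chow matrix of a slab of width $\theta$ can be estimated to error about $\lambda\sqrt\theta$. Adding its top eigenvectors to $U$ gives $\alpha\rho^2\lesssim\lambda\sqrt\theta$. A unit at distance $\rho$ from $U$ can be localized to width $\theta\approx\rho$, so we can repeat this step until $\alpha\rho^{3/2}\approx\lambda$. The term of the unit is then $\alpha\rho\cdot\lambda\sqrt\rho\approx\lambda^2$, whatever its coefficient. The total is $k\lambda^2=kd/n$. We use geometrically growing batches, so the repetition costs only a constant factor. Subtracting the previous hypothesis from the labels yields the faster rate at low noise.

The slabs and the features are computed from the pairs $(x_U,y)$ alone. Their sample cost is therefore independent of $d$. Here we adapt the tools of~\cite{DK25,DDWZ26,Zhe26,LY26}. We cannot invoke their learners directly, because $\E[y\mid x_U]$ is a sum of ReLUs that have been smoothed by different, unknown amounts. We refine the estimate of each unit down to its own smoothing scale. At that scale its Hermite expansion converges geometrically, and we use a compressed form of the expansion as features.

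The lower bound places all units in one narrow cluster. The unknown parameters then affect the label mainly inside a thin slab, which limits the information in an example even when the noise is very small.

\subsection{Related Work}

After~\cite{DKKZ20}, the running time for $\Ck$ was improved to $\poly(dk/\eps)+(k/\eps)^{O(\log^2k)}$ in~\cite{DK20} and to $\poly(d,k)2^{\poly(1/\eps)}$ in~\cite{DK25}. Diakonikolas, Diakonikolas, Wang, and Zarifis~\cite{DDWZ26} and Zheng~\cite{Zhe26} achieved $\poly(d,k,1/\eps)$ with hypotheses that have $O(k)$ units. These two works are the closest to ours. Their main theorems state the sample complexity as an unspecified polynomial. Parameter recovery algorithms~\cite{ZSJBD17,GLM18} have sample bounds that depend on the condition number of the weight matrix. For coefficients of both signs, see~\cite{CKM21,DK24,LY26}. Without computational constraints, squared error of order $\sqrt{d/n}$ up to logarithms is classical for networks of bounded total weight~\cite{Bar94}.

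Appendix~\ref{app:low} relies on several earlier ideas, which we reprove in the form we need. Recursive compression of moment tensors is due to~\cite{LL22,DK25}. Decoding by successive Gaussian contractions is due to~\cite{Zhe26}, and the version that uses only the compressed subspace appears in~\cite{LY26}. The scheme of localizing, testing, and pruning is from~\cite{DDWZ26,Zhe26}, and localization by Gaussian rejection sampling goes back to~\cite{DKS18}.

Zheng~\cite{Zhe26} also uses the first-order approximation of a single ReLU, whose squared error is cubic in the angle, for agnostic learning. He and Cheng~\cite{HC26} separate first-order terms from second-order residuals to estimate Gaussian mixtures with a fixed number of components at the sharp rate. Growing a subspace by conditional moments is a common approach to multi-index models~\cite{CKM21,DIKZ25,DLB25}. Sharp thresholds for spectral weak recovery of a fixed number of indices are given in~\cite{KZM25}.

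\section{Preliminaries}

\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the Gaussian $L_2$-norm of a function. The spectral, Frobenius, and nuclear norms of a matrix are $\op{\cdot}$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The letter $G$ denotes a standard normal variable. For unit vectors, $\sin(u,v)=\sqrt{1-\ip uv^2}=\op{uu^T-vv^T}$, which satisfies the triangle inequality. As in~\cite{Zhe26}, running time counts real arithmetic operations, elementary functions, Gaussian draws, and symmetric eigendecompositions.

We discard units with $\alpha_i=0$. For a subspace $U$, let $x_U$ and $z$ be the projections of $x$ onto $U$ and $U^\perp$. Let $u_i$ and $r_i$ be the corresponding projections of $w_i$, and put $\rho_i=\rho_i(U)=|r_i|$. We write $f^{[m]}$ for the part of $f$ of Hermite degree $m$ in $z$, with $x_U$ held fixed.

We use three standard facts.

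\begin{fact}\label{fact:pca}
Let $M\succeq0$ have rank at most $k$, and let $\widehat M$ be symmetric with $\op{\widehat M-M}\le\gamma$. Every unit vector $v$ orthogonal to the top $k$ eigenvectors of $\widehat M$ has $v^TMv\le2\gamma$.
\end{fact}
Indeed, the $(k+1)$-st eigenvalue of $\widehat M$ is at most $\gamma$ by Weyl's inequality. In dimension below $k$, ``the top $k$ eigenvectors'' means all of them.

\begin{fact}[Singular value thresholding; cf.~\cite{BSW11}]\label{fact:svt}
Let $\op{Y-B}\le t$, and obtain $\widehat B$ from $Y$ by deleting the singular values that are at most $2t$. Then $\|\widehat B-B\|_F^2=O(\min\{t^2\,\mathrm{rank}(B),\ t\|B\|_*\})$.
\end{fact}
\begin{proof}
Let $B'$ keep the $r$ singular values $s_j$ of $B$ that exceed $t$. By Weyl's inequality, $\widehat B-B'$ has rank at most $2r$. Its spectral norm is at most $4t$. Hence $\|\widehat B-B\|_F^2=O(\sum_j\min\{s_j^2,t^2\})$.
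\end{proof}

\begin{fact}[See~\cite{Ver18}]\label{fact:gauss}
(i) A $p\times q$ standard Gaussian matrix has spectral norm at most $\sqrt p+\sqrt q+\sqrt t$ with probability $1-2e^{-\Omega(t)}$.
(ii) For fixed $\gamma\in\R^n$ and independent $z_l\sim\mathcal N(0,I_p)$, with probability $1-2e^{-t}$,
\[
\Big\|\sum_l\gamma_l(z_lz_l^T-I)\Big\|_{\mathrm{op}}=O\big(\sqrt{p+t}\,|\gamma|+(p+t)\max_l|\gamma_l|\big).
\]
\end{fact}
Part (ii) is Bernstein's inequality combined with a union bound over a $1/4$-net of the sphere.

\section{Efficient Learning Algorithm}\label{sec:alg}

This section proves the following form of our upper bound, which tracks the noise level.

\begin{theorem}[Learning at Every Noise Level]\label{thm:alg}
Let $f\in\Fk$, $\sigma\in[0,1]$, and $\eps\in(0,1/2]$. There is an algorithm that draws
\[
O\Big(\frac{d\kappa\sigma^2}{\eps^2}+d\Big(\frac\kappa\eps\Big)^{2/3}\log^2\frac1\eps\Big)+\poly(k/\eps)
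\]
examples, runs in time $\poly(d,k,1/\eps)$, and with probability at least $19/20$ outputs $h$ with $\|f-h\|\le\eps$. The hypothesis can be evaluated in time $d\cdot\poly(k/\eps)$. With the same sample bound and additional time $(k/\eps)^{O(k^2)}$, one can also ensure $h\in\Fk$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} follows by rescaling. Let $A=\sum_i\alpha_i$, so that $\E f=A/\sqrt{2\pi}$ and $\|f\|\le A$. By Chebyshev's inequality, the mean $\bar y$ of $10^4$ labels is within $(A+\sigma)/10$ of $\E f$ with probability $0.99$. In that case $A+\sigma\le4\bar y+2\sigma\le3(A+\sigma)=O(\|f\|+\sigma)$. Divide the labels by $4\bar y+2\sigma$, or output zero if this number is not positive. Then apply Theorem~\ref{thm:alg} with accuracy $\Theta(\eps)$, noting that $(\kappa/\eps)^{2/3}\log^2(1/\eps)=O(\kappa/\eps^2)$.
\end{remark}

\subsection{Localized Chow Parameters and Dimension Reduction}

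\begin{definition}[Window]
A \emph{window in $U$} is a pair $\omega=(a,\theta)$ of a unit vector $a\in U$ and a width $\theta\in(0,1]$. It \emph{covers} $w_i$ if $\sin(a,w_i)\le\theta$. We associate with it
\[
\Lambda=I-(1-\theta)aa^T,\qquad T(x)=\exp\big(-(\theta^{-2}-1)\ip ax^2/2\big),\qquad S_\omega(U)=\sum_j\frac{\theta\alpha_j}{|\Lambda w_j|}\,r_jr_j^T .
\]
\end{definition}

A window of width $1$ covers every unit. Direct calculation gives, for integrable $F$ and unit $w$,
\begin{equation}\label{eq:window}
\E[T(x)F(x)]=\theta\,\E[F(\Lambda x)],\qquad |\Lambda w|^2=\theta^2\ip aw^2+\sin^2(a,w)\in[\theta^2,1].
\end{equation}

\begin{fact}[Localized Chow Parameters]\label{fact:chow}
As matrices on $U^\perp$, $S_\omega(U)=\sqrt{2\pi}\,\E[T(x)f(x)(zz^T-I)]$.
\end{fact}
\begin{proof}
The map $\Lambda$ does not change $z$. Apply~\eqref{eq:window} and the identity $\E[\phi(\ip vx)(xx^T-I)]=vv^T/(\sqrt{2\pi}|v|)$ with $v=\Lambda w_j$.
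\end{proof}

The next lemma is the main ingredient of the upper bound.

\begin{lemma}[Dimension Reduction]\label{lem:dim}
Let $f\in\Ck$ and let $U$ be any subspace. Then
\begin{equation}\label{eq:43}
\|f-f^{[0]}-f^{[1]}\|^2\le\tfrac43\|f^{[2]}\|^2 .
\end{equation}
If, for each $i$, $\omega_i$ is a window in $U$ that covers $w_i$, then
\begin{equation}\label{eq:dim}
\alpha_i\rho_i^2\le2\op{S_{\omega_i}(U)}\qquad\text{and}\qquad
\|f-f^{[0]}-f^{[1]}\|^2\le\sum_i\alpha_i\rho_i\op{S_{\omega_i}(U)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $G,G'$ be standard normals with correlation $p$. The kernel $K(p)=\E[\phi(G)\phi(G')]$ equals $(\sqrt{1-p^2}+p(\pi-\arccos p))/(2\pi)$~\cite{CS09}, so $K''(p)=1/(2\pi\sqrt{1-p^2})$. Put $p_{ij}=\ip{u_i}{u_j}$, $q_{ij}=\ip{r_i}{r_j}$, and $D_{ij}=(1-p_{ij}^2)^{1/2}$. For $t\in[0,1]$ and a $t$-correlated copy $z'$ of $z$,
\[
F(t):=\sum_mt^m\|f^{[m]}\|^2=\E[f(x_U,z)f(x_U,z')]=\sum_{i,j}\alpha_i\alpha_jK(p_{ij}+tq_{ij}).
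\]
Pairs with $q_{ij}=0$ do not contribute to $F''$, and we omit them below. The other pairs have $\rho_i>0$ and $D_{ij}>0$. Since $p\mapsto1-p^2$ is concave and $|p_{ij}+q_{ij}|\le1$, we have $1-(p_{ij}+tq_{ij})^2\ge(1-t)D_{ij}^2$. Every term of $F''$ is nonnegative, so $F''(t)\le F''(0)/\sqrt{1-t}$ for $t<1$. Therefore
\begin{equation}\label{eq:pairs}
\sum_{m\ge2}\|f^{[m]}\|^2=\int_0^1(1-t)F''(t)\,dt\le\frac23F''(0)=\frac1{3\pi}\sum_{i,j}\frac{\alpha_i\alpha_jq_{ij}^2}{D_{ij}} .
\end{equation}
As $F''(0)=2\|f^{[2]}\|^2$, this proves~\eqref{eq:43}.

Fix $i$ and let $\omega_i=(a,\theta)$. By~\eqref{eq:window}, $|\Lambda w_i|\le\sqrt2\theta$, which gives the first part of~\eqref{eq:dim}. We have $\rho_i\le\theta$ because $a\in U$, and $\rho_i\le D_{ij}$ because $|p_{ij}|\le|u_i|$. If $u_i\ne0$, the identity $p_{ij}=\ip{u_i}{w_j}$ gives
\[
\sin(w_i,w_j)\le\rho_i+\sin(u_i/|u_i|,w_j)\le2D_{ij}.
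\]
If $u_i=0$, the final bound is trivial. Hence $|\Lambda w_j|\le\theta+\sin(a,w_j)\le2\theta+2D_{ij}$, and so $\rho_i|\Lambda w_j|\le4\theta D_{ij}$. It follows that
\[
\sum_j\frac{\alpha_jq_{ij}^2}{D_{ij}}\le\frac4{\rho_i}\,r_i^TS_{\omega_i}(U)\,r_i\le4\rho_i\op{S_{\omega_i}(U)} .
\]
Substituting into~\eqref{eq:pairs} completes the proof.
\end{proof}

\subsection{The Subroutines}

We may assume that $\eps$ is a power of two. Let $c>0$ be a small universal constant, fixed at the end of the proof. Until then, and in the appendices, the constants in $O(\cdot)$ do not depend on $c$. Set
\[
\ell=16\ln\frac1{c\eps^2},\qquad\delta=(c\eps/k)^{10}.
\]
Call unit $i$ \emph{heavy} if $\alpha_i\ge\delta^2$. The coefficients of the other units sum to at most $\delta$.

The algorithm has one round for each accuracy $\tau=1,1/2,\dots,\eps$. That round uses
\[
\kappa_\tau=\min\{k,\tau^{-2}\},\qquad s=\frac{c\tau}{\kappa_\tau^{1/2}},\qquad b=\frac{c\tau^{4/3}}{\kappa_\tau^{1/3}},\qquad
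\lambda=\min\Big\{\frac s\sigma,\frac b{\ell\tau}\Big\},\qquad n=\Big\lceil\frac{d+n_0}{\lambda^2}\Big\rceil .
\]
Here $s/0=\infty$, and $n_0$ is a sufficiently large fixed power of $1/\delta$. The numbers $s$ and $b$ are the estimation errors that we allow for the label noise and for the current hypothesis, respectively. For small $c$,
\begin{equation}\label{eq:params}
c\tau^2\le b\le s\le c\tau,\qquad\sigma\lambda\le s,\qquad\ell\tau\lambda\le b,\qquad c\tau^2/\ell\le\lambda\le c/\ell,\qquad\delta\le c\eps^3/\ell^2 .
\end{equation}

The first subroutine looks only at $(x_U,y)$. Define
\[
\psi_i(x_U)=\E[\phi(\ip{w_i}x)\mid x_U],\qquad\psi_i'(x_U)=\pr[\ip{w_i}x>0\mid x_U].
\]

\begin{proposition}[Windows and Features; Appendix~\ref{app:low}]\label{prop:low}
Let $1\le\dim U\le1/\delta$. Using $\delta^{-O(1)}$ examples and time $d\,\delta^{-O(1)}$, one can compute the following with probability $1-O(\delta)$.
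\begin{enumerate}
\item[(a)] A set $\Omega$ of $O(k\log(1/\delta))$ windows in $U$, including one of width $1$, such that every heavy $w_i$ is covered by a window of width at most $O(\rho_i)+\delta^2$.
\item[(b)] A map $\chi:U\to\R^D$ such that $\op{\E[\chi\chi^T]-I}\le\delta$ and
\[
\|\psi-\ip{\E[\psi\chi]}{\chi}\|=O(\delta)\qquad\text{for all heavy $i$ and }\psi\in\{\psi_i,\psi_i'\}.
\]
The dimension $D$, the supremum of $|\chi|$, and the time to evaluate $\chi$ are at most $\delta^{-O(1)}$.
\end{enumerate}
\end{proposition}

Call a hypothesis \emph{admissible} if it takes values in $[0,\ell]$, depends only on the projection of $x$ onto a subspace of dimension $\delta^{-O(1)}$, and can be evaluated in time $d\,\delta^{-O(1)}$. The exponents are universal and do not grow from round to round.

In the next two lemmas, $\dim U\le1/\delta$ and we are given an admissible $h$ with $\|f-h\|\le2\tau$. Each procedure uses $n$ fresh examples, runs in time $\poly(d/\delta)$, and succeeds with probability $1-O(\delta)$.

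\begin{lemma}[Estimation of Localized Chow Parameters; Appendix~\ref{app:est}]\label{lem:est}
For a window $\omega=(a,\theta)$ in $U$, one can compute a symmetric $\widehat S_\omega$ on $U^\perp$ with $\op{\widehat S_\omega-S_\omega(U)}=O(s\sqrt\theta+b)$.
\end{lemma}

\begin{lemma}[Regression; Appendix~\ref{app:reg}]\label{lem:reg}
Given $\chi$ as in Proposition~\ref{prop:low}(b), one can compute an admissible $h'$ with
\[
\|f-h'\|^2=O\Big(\|f-f^{[0]}-f^{[1]}\|^2+b\sum_i\alpha_i\rho_i+c\tau^2\Big).
\]
\end{lemma}

The last subroutine makes the hypothesis proper and needs no examples.

\begin{lemma}[Rounding; Appendix~\ref{app:round}]\label{lem:round}
Given an admissible $h$ with $\|f-h\|\le\eps$, one can find, with probability $0.99$, some $g\in\Fk$ with $\|f-g\|\le29\eps$ in time $\poly(d/\delta)+(k/\eps)^{O(k^2)}$.
\end{lemma}

\subsection{The Algorithm and Its Analysis}

\begin{algorithm}[H]
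\caption{Sample-Optimal Learning of Positive ReLU Networks}\label{alg:main}
\begin{algorithmic}[1]
\State Let $U$ be any line and let $h=0$. Compute windows $\Omega$ in $U$. \Comment{Proposition~\ref{prop:low}}
\For{$\tau=1,1/2,\dots,\eps$}
\State From one batch of $n$ examples, compute $\widehat S_\omega$ for all $\omega\in\Omega$. \Comment{Lemma~\ref{lem:est}}
\State Enlarge $U$ by the top $k$ eigenvectors of every $\widehat S_\omega$.
\State Compute new windows $\Omega$ and features $\chi$ for $U$. \Comment{Proposition~\ref{prop:low}}
\State From $n$ more examples, compute $h'$ and set $h=h'$. \Comment{Lemma~\ref{lem:reg}}
\EndFor
\State Output $h$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Over all rounds, Algorithm~\ref{alg:main} uses $O(k\log^2(1/\delta))$ windows. For small $c$, we therefore have $\dim U=O(k^2\log^2(1/\delta))\le1/\delta$ throughout, and all subroutine calls succeed with probability at least $0.99$. Assume that they do.

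For the round with accuracy $\tau$, define $N_i=s^{4/3}\alpha_i^{-1/3}+b$. We show that, for a universal constant $C_0\ge1$, the round starts with
\begin{equation}\label{eq:inv}
\|f-h\|\le2\tau\qquad\text{and}\qquad s\sqrt{\rho_i(U)}\le C_0N_i\quad\text{for all }i,
\end{equation}
and ends with $\|f-h'\|\le\tau$. The constants in $O(\cdot)$ below do not depend on $C_0$. In the first round, \eqref{eq:inv} holds because $\|f\|\le1$ and $s=b$.

Suppose that~\eqref{eq:inv} holds. Let $\Omega$ be the set of windows at the start of the round, let $U'$ be the enlarged subspace, and put $\rho_i'=\rho_i(U')$. Each $\omega\in\Omega$ is also a window in $U'$, and $S_\omega(U')$ is the compression of $S_\omega(U)$ to $U'^\perp$. By Lemma~\ref{lem:est} and Fact~\ref{fact:pca}, $\op{S_\omega(U')}=O(s\sqrt\theta+b)$. Let
\[
\nu_i=b+\min\{\op{S_\omega(U')}:\omega\in\Omega\text{ covers }w_i\}.
\]
The window of width $1$ gives $\nu_i=O(s)$. If $\alpha_i\le s$, then $s\le N_i$, so $\nu_i=O(N_i)$. Otherwise unit $i$ is heavy, and Proposition~\ref{prop:low}(a) with~\eqref{eq:inv} gives $\nu_i=O(s\sqrt{\rho_i(U)}+s\delta+b)=O(C_0N_i)$. Together with Lemma~\ref{lem:dim}, we obtain
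\begin{equation}\label{eq:nu}
\nu_i=O(\min\{s,C_0N_i\}),\qquad\alpha_i\rho_i'^2\le2\nu_i .
\end{equation}

\emph{The subspace.} Since $s\alpha_i^{-1/4}\le N_i^{3/4}$, \eqref{eq:nu} gives
\[
s\sqrt{\rho_i'}\le s\alpha_i^{-1/4}(2\nu_i)^{1/4}=O(C_0^{1/4})N_i .
\]
Halving $\tau$ decreases each of $s$ and $b$ by a factor between $1$ and $4$. It thus decreases $N_i$ by a factor of at most $4^{4/3}$. The second part of~\eqref{eq:inv} therefore holds in the next round if $C_0$ is a large enough constant. We fix such a $C_0$, which does not depend on $c$.

\emph{The hypothesis.} Lemmas~\ref{lem:reg} and~\ref{lem:dim}, applied to $U'$, give
\[
\|f-h'\|^2=O\Big(\sum_i\alpha_i\rho_i'\nu_i+c\tau^2\Big).
\]
If $\kappa_\tau=\tau^{-2}$, the sum is $O(s)=O(c\tau^2)$. If $\kappa_\tau=k$, we use~\eqref{eq:nu} to get
\[
\alpha_i\rho_i'\nu_i\le\sqrt{2\alpha_i}\,\nu_i^{3/2}=O(C_0^{3/2})\big(s^2+\sqrt{\alpha_i}\,b^{3/2}\big).
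\]
Since $\sum_i\sqrt{\alpha_i}\le\sqrt k$, the sum is $O(C_0^{3/2})(ks^2+\sqrt k\,b^{3/2})=O(C_0^{3/2}c^{3/2}\tau^2)$. We now fix $c$ small enough that $\|f-h'\|\le\tau$ in both cases. This completes the induction.

\emph{The cost.} In the round with accuracy $\tau$,
\[
\lambda^{-2}\le c^{-2}\big(\kappa\sigma^2/\tau^2+\ell^2(\kappa/\tau)^{2/3}\big).
\]
Both terms grow geometrically as $\tau$ is halved. The sum of $d/\lambda^2$ over the rounds is therefore within the stated bound. All other examples number $\poly(k/\eps)$, and every step takes polynomial time. For a proper hypothesis, run the algorithm with accuracy $\eps/32$ and apply Lemma~\ref{lem:round}.
\end{proof}

\section{Sample Complexity Lower Bound}\label{sec:lb}

One family of networks accounts for both terms of Theorem~\ref{thm:alg}.

\begin{theorem}[Lower Bound at Every Positive Noise Level]\label{thm:lb}
There is a universal constant $C$ with the following property. Let $k\ge2$, $\eps\le1/C$, $d\ge C\kappa$, and $\xi\sim\mathcal N(0,\sigma^2)$ with $0<\sigma\le1$. Suppose that, for every $f\in\Fk$, an algorithm given $n$ examples outputs $h$ with $\|f-h\|\le\eps$ with probability at least $1/2$. Then
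\[
n=\Omega\Big(\frac{d\kappa\sigma^2}{\eps^2}+\frac{d(\kappa/\eps)^{2/3}}{\log^{3/2}(2/\sigma)}\Big).
\]
\end{theorem}

Theorem~\ref{thm:lb-inf} is the case $\sigma=1$, where $\E[f^2]+\sigma^2\le2$ on $\Fk$.

Let $A$ be a large constant, and put
\[
K=\min\{\lfloor k/2\rfloor,\lfloor1/(A\eps^2)\rfloor\}=\Theta(\kappa),\qquad\theta=(AK\eps^2)^{1/3}\le1 .
\]
Write $x=(x_0,z)\in\R\times\R^{d-1}$. For an orthonormal family $V=(v_1,\dots,v_K)$ in $\R^{d-1}$, let $P_V=\sum_jv_jv_j^T$ and
\[
f_V(x)=\frac1{4K}\sum_{j=1}^K\sum_{\pm}\phi(x_0\pm\theta\ip{v_j}z)=\frac{x_0}4+\frac1{4K}\sum_{j=1}^K\max\{|x_0|,\theta|\ip{v_j}z|\}.
\]
This network has $2K\le k$ units and total weight $\sqrt{1+\theta^2}/2\le1$, so it lies in $\Fk$.

\begin{lemma}\label{lem:pack}
There are $e^{\Omega(dK)}$ families $V$ whose functions $f_V$ are pairwise more than $2\eps$ apart.
\end{lemma}
\begin{proof}
Fix $V$, and let $V'=RV$ for a uniformly random rotation $R$. The quantity $\|P_VP_{V'}\|_F=\|P_VRP_V\|_F$ is $1$-Lipschitz in $R$, and its mean square is $K^2/(d-1)\le K/4$. By concentration on the rotation group~\cite[Section~5.2]{Ver18}, it exceeds $\frac34\sqrt K$ with probability at most $2e^{-\Omega(dK)}$. Outside this event, $\|P_V-P_{V'}\|_F^2=2K-2\|P_VP_{V'}\|_F^2\ge7K/8$. A maximal collection with this pairwise separation therefore has size $e^{\Omega(dK)}$.

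Gaussian integration by parts gives
\[
\E[f_V(x)(zz^T-I)\mid x_0]=\frac{\theta e^{-x_0^2/(2\theta^2)}}{2K\sqrt{2\pi}}\,P_V .
\]
Comparing the parts of degree two in $z$, we get
\[
\|f_V-f_{V'}\|^2=\Omega(\theta^3/K^2)\,\|P_V-P_{V'}\|_F^2=\Omega(A\eps^2),
\]
with a constant independent of $A$. This exceeds $4\eps^2$ for large $A$.
\end{proof}

\begin{lemma}\label{lem:info}
For any distribution of $V$, the mutual information between $V$ and one example is $O(\min\{\theta^3/(K\sigma^2),\ \theta\log^{3/2}(2/\sigma)\})$.
\end{lemma}
\begin{proof}
For fixed $V$, the variables $\ip{v_j}z$ are independent standard normals. Hence the conditional mean $\mu(x_0)$ and variance $v(x_0)$ of $f_V(x)$ given $x_0$ do not depend on $V$. Moreover,
\[
v(x_0)\le\frac{\theta^2}K\,\E_G\big[(|G|-|x_0|/\theta)_+^2\big]\le\frac{\theta^2}Ke^{-x_0^2/(2\theta^2)} .
\]
The mutual information is at most the expected Kullback--Leibler divergence of $\mathcal N(f_V(x),\sigma^2)$ from $\mathcal N(\mu(x_0),\sigma^2+v(x_0))$. This expectation equals
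\[
\frac12\,\E\ln\Big(1+\frac{v(x_0)}{\sigma^2}\Big)\le\theta\int_\R\ln\Big(1+\frac{\theta^2}{K\sigma^2}e^{-t^2/2}\Big)dt .
\]
The inequality $\ln(1+u)\le u$ gives the first bound. For the second, use it only where $|t|>2\sqrt{\ln(2/\sigma)}$, and bound the integrand by $\ln(1+\sigma^{-2})$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Draw $V$ uniformly from the collection in Lemma~\ref{lem:pack}. The output of the learner identifies $V$ with probability at least $1/2$. By Fano's inequality, the examples carry information $\Omega(dK)$ about $V$. They are independent given $V$, so this information is at most $n$ times the bound of Lemma~\ref{lem:info}. Substituting $\theta^3=AK\eps^2$ and $K=\Theta(\kappa)$ gives both terms.
\end{proof}

\section{Conclusions and Future Directions}

In high dimensions, positive ReLU networks can be learned in polynomial time from as few samples as any estimator needs, up to a constant factor. The same algorithm is optimal up to logarithmic factors when the noise is as small as a power of $\eps$.

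The main open question concerns the additive $\poly(k/\eps)$ term. Can it be removed, or do efficient learners need more samples when $k$ is comparable to $d$? It would also be interesting to extend the lower bound to exact labels, and to obtain our sample bound in fully polynomial time with a hypothesis that has $O(k)$ units.

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:alg}}

The proofs of Lemmas~\ref{lem:est} and~\ref{lem:reg} share three observations. Let $\Delta=f-h$.

First, $0\le f\le\sum_i\alpha_i|\ip{w_i}x|$. By convexity and admissibility,
\begin{equation}\label{eq:tail}
\E e^{f^2/4}\le\E e^{G^2/4}=\sqrt2,\qquad|\Delta|\le\max\{f,\ell\}.
\end{equation}

Second, the expectations $\E[Th\,(zz^T-I)]$ and $\E[h\chi z^T]$ involve only known bounded functions. We can compute them to Frobenius error $\delta$, with probability $1-\delta$, from $\poly(d/\delta)$ Gaussian points that we generate ourselves. We call this \emph{simulation}. It uses no examples.

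Third, let $W_1\subseteq U^\perp$ be spanned by the projections of the $w_i$ and of the directions on which $h$ depends. Let $W_2$ be its orthogonal complement in $U^\perp$, and write $z=(z_1,z_2)$ accordingly. Then $\dim W_1\le\delta^{-O(1)}$, and $z_2$ is independent of $(x_U,z_1,y,h(x))$. This splitting is used only in the analysis.

We write $\E_n$ for the average over the batch. Note that $n\ge n_0$ and $(d+n_0)/n\le\lambda^2$.

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

For a unit vector $v$, split according to whether $\ip vx^2\le\ell$. By Cauchy--Schwarz and~\eqref{eq:tail},
\begin{equation}\label{eq:weighted}
\E[\Delta^2\ip vx^2]\le4\ell\tau^2+O(\ell^2)\,\E[G^4\one\{G^2>\ell\}]^{1/2}=4\ell\tau^2+O(\ell^2e^{-\ell/8})=O(\ell\tau^2).
\end{equation}
Let $M=\ell\tau/\lambda$. By~\eqref{eq:params}, $\ell\sigma\le M\le1/\delta$. Let $Y$ be the residual $y-h(x)=\Delta+\xi$ clipped to $[-M,M]$, and put $\gamma=T(x)Y$. Our estimate is
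\[
\widehat S_\omega=\sqrt{2\pi}\,\big(\E_n[\gamma(zz^T-I)]+\E[Th\,(zz^T-I)]\big),
\]
where the last term is computed by simulation. By Fact~\ref{fact:chow}, it suffices to bound the clipping bias and the sampling error.

\emph{Bias.} Since $(u-M/2)_+\le u^2/(2M)$ for $u\ge0$,
\[
|Y-\Delta-\xi|\le\frac{\Delta^2}{2M}+(|\xi|-\ell\sigma/2)_+ .
\]
Multiply by $\ip vx^2+1$ and take expectations. By~\eqref{eq:weighted} and the tail bound for $\xi$, the bias has spectral norm $O(\ell\tau^2/M+e^{-\ell^2/8})=O(\lambda\tau+c\eps^2)=O(b)$.

\emph{Sampling error.} We have $T^2\le T\le1$ and $\E T=\theta$, and $T$, $z$, $\xi$ are independent. Hence $\E\gamma^2$ and $\E[\gamma^2\ip vz^2]$, for unit $v\in U^\perp$, are both $O(V)$, where $V=\ell\tau^2+\theta\sigma^2$.

The quantities $\gamma^2$, $\gamma^2z_1z_1^T$, and $\gamma(z_1z_1^T-I)$ have mean squared Frobenius norm $\delta^{-O(1)}$. By Chebyshev's inequality and the choice of $n_0$, their averages are within $\delta$ of their means with probability $1-\delta$. This handles the $(W_1,W_1)$ block.

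The other blocks have mean zero. Condition on everything except the $z_2$-components of the batch. The $(W_1,W_2)$ block is then distributed as $n^{-1/2}\E_n[\gamma^2z_1z_1^T]^{1/2}$ times a standard Gaussian matrix. By Fact~\ref{fact:gauss}(i) with $t=n_0$, its norm is $O(\lambda\sqrt V)$. By Fact~\ref{fact:gauss}(ii), the $(W_2,W_2)$ block has norm $O(\lambda\sqrt V+\lambda^2M)$. Finally, \eqref{eq:params} gives $\lambda\sqrt V\le b+s\sqrt\theta$ and $\lambda^2M\le b$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

\emph{Reduction to matrix estimation.} Gaussian integration by parts in $z$ gives
\[
f^{[0]}+f^{[1]}=\sum_i\alpha_i\big(\psi_i+\psi_i'\ip{r_i}z\big).
\]
Put $p=\E[f\chi]$ and $q_i=\E[\psi_i'\chi]$, so that $|q_i|\le2$. Let
\[
B=\E[f\chi z^T]=\sum_i\alpha_iq_ir_i^T .
\]
This matrix has rank at most $k$ and nuclear norm at most $2$. The units that are not heavy have total coefficient at most $\delta$. By Proposition~\ref{prop:low}(b), the function $\ip p\chi+\chi^TBz$ is therefore within $O(\delta)$ of $f^{[0]}+f^{[1]}$.

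By Chebyshev's inequality, $\hat p=\E_n[y\chi]$ is within $\delta$ of $p$ with probability $1-\delta$. We will construct $\widehat B$ with
\begin{equation}\label{eq:B}
\|\widehat B-B\|_F^2=O\Big(b\sum_i\alpha_i\rho_i+c\tau^2\Big),
\end{equation}
and let $h'$ be $\ip{\hat p}\chi+\chi^T\widehat Bz$ clipped to $[0,\ell]$. This function depends on at most $\dim U+D$ directions, and evaluating it does not require $h$. So it is admissible. We have $\|\chi^T(\widehat B-B)z\|^2\le2\|\widehat B-B\|_F^2$. Clipping adds at most $\|(f-\ell)_+\|$ to the error, and this is $O(\sqrt c\,\eps)$ by~\eqref{eq:tail}. Thus~\eqref{eq:B} implies the lemma.

\emph{The noise.} Compute
\[
Y=\E_n[(y-h)\chi z^T]+\E[h\chi z^T],\qquad\Sigma=\E_n[(y-h)^2\chi\chi^T],
\]
using simulation for the second term of $Y$. Apply Chebyshev's inequality to the $W_1$-columns, and then condition on everything except the $z_2$-components. This gives $Y=B+E+n^{-1/2}\Sigma^{1/2}Z$. Here $\|E\|_F\le2\delta$, and $Z$ is a standard Gaussian matrix with $D\le n_0$ rows, supported on the $W_2$-columns. By Fact~\ref{fact:gauss}(i), $\op Z\le3\sqrt{d+n_0}$. Let $P_{\le L}$ and $P_{>L}$ denote the spectral projections of $\Sigma$. Since $\delta\le\lambda\tau$,
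\begin{equation}\label{eq:noise}
\op{P_{\le L}(Y-B)}\le5\lambda\sqrt L\qquad\text{for all }L\ge\tau^2 .
\end{equation}

\emph{The signal is small where the noise is large.} Let $\Sigma_0=\E[\Delta^2\chi\chi^T]$. By Chebyshev's inequality and Proposition~\ref{prop:low}(b), $\op{\Sigma-\Sigma_0-\var[\xi]I}\le2\delta$ with probability $1-\delta$. Then
\[
0\preceq\Sigma-(\var[\xi]-2\delta)I\preceq\Sigma_0+4\delta I .
\]
For $L\ge L_0:=2\sigma^2+\tau^2$, this implies $(L/2)|P_{>L}q_i|^2\le q_i^T\Sigma_0q_i+16\delta$. For heavy $i$, since $0\le\psi_i'\le1$,
\[
q_i^T\Sigma_0q_i\le2\E[\Delta^2]+2\E[\Delta^2(\ip{q_i}\chi-\psi_i')^2]\le8\tau^2+O(\delta).
\]
To check the last step, note that the event $\Delta^2\le1/\delta$ contributes $\delta^{-1}O(\delta^2)$. Its complement contributes $\delta^{-O(1)}e^{-\Omega(1/\delta)}$, by~\eqref{eq:tail} and the bound on $|\chi|$. Thus $|P_{>L}q_i|=O(\tau/\sqrt L)$ for heavy $i$, and
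\begin{equation}\label{eq:signal}
\|P_{>L}B\|_*\le O(\tau/\sqrt L)\sum_i\alpha_i\rho_i+2\delta\qquad\text{for all }L\ge L_0 .
\end{equation}

\emph{The estimator.} Let $L_j=2^jL_0$, and let $J$ be the first index with $L_J\ge1/c$. Then $J\le\ell$. Decompose $\R^D$ into the spectral subspaces of $\Sigma$ for the intervals
\[
[0,L_0],\quad(L_0,L_1],\quad\dots,\quad(L_{J-1},L_J],\quad(L_J,\infty).
\]
On the last subspace set $\widehat B=0$. On each of the others, apply Fact~\ref{fact:svt} to the projection of $Y$, with $t=5\lambda\sqrt L$ for the right endpoint $L$. This is justified by~\eqref{eq:noise}. The squared errors on the subspaces add up, and we bound them in turn.
\begin{itemize}
\item On the first subspace, $t=O(s)$. The squared error is $O(\min\{ks^2,s\})=O(c\tau^2)$.
\item On each of the $J$ middle subspaces, $t=O(1/\ell)$, and~\eqref{eq:signal} bounds the squared error by $O(\lambda\tau\sum_i\alpha_i\rho_i+\delta/\ell)$. Since $\ell\tau\lambda\le b$, these errors sum to $O(b\sum_i\alpha_i\rho_i+\delta)$.
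\item On the last subspace, \eqref{eq:signal} bounds the squared error by $O(c\tau^2)$.
\end{itemize}
This proves~\eqref{eq:B}. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

For a subspace $U$, let $R(U)=\|f-\E[f\mid x_U]\|$. We first show how to find $U^+\supseteq U$ with
\begin{equation}\label{eq:halve}
\dim U^+\le\dim U+k,\qquad R(U^+)\le R(U)/2+3\eps .
\end{equation}
Let $m_h=\E[hz\mid x_U]$ and $M_h=\E[h(zz^T-I)\mid x_U]$. Then $h^{[1]}=\ip{m_h}z$ and $h^{[2]}=\frac12\ip{M_h}{zz^T-I}$, with squared norms $\E|m_h|^2$ and $\frac12\E\|M_h\|_F^2$. Define
\[
\Gamma=\E[m_hm_h^T+M_h^2]=\E\big[h(x_U,z)h(x_U,z')\big(zz'^T+(zz^T-I)(z'z'^T-I)\big)\big],
\]
where $z'$ is an independent copy of $z$. By simulation, compute a symmetric estimate of $\Gamma$ with spectral error $\eps^2/(2d)$. Obtain $U^+$ by adding its top $k$ eigenvectors to $U$. Let $P$ project onto their span, and let $Q=I-P$ on $U^\perp$.

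Let $Q_*$ be the projection of $U^\perp$ orthogonal to all the $r_i$. It annihilates $m_f$ and $M_f$, so
\[
\tr(Q_*\Gamma)\le\E|m_{h-f}|^2+\E\|M_{h-f}\|_F^2\le2\eps^2 .
\]
Since $Q_*$ has corank at most $k$, the choice of $P$ gives $\tr(Q\Gamma)\le3\eps^2$. Conditioning $h^{[1]}+h^{[2]}$ on $x_{U^+}$ replaces $m_h$ by $Pm_h$ and $M_h$ by $PM_hP$. As $\|M_h-PM_hP\|_F^2\le2\|QM_h\|_F^2$, the change has squared norm at most $\tr(Q\Gamma)$. Finally, \eqref{eq:43} gives $\sum_{m\ge3}\|f^{[m]}\|^2\le\frac14\sum_{m\ge2}\|f^{[m]}\|^2\le R(U)^2/4$. The triangle inequality now yields $R(U^+)\le R(U)/2+\eps+\sqrt3\eps$, which proves~\eqref{eq:halve}.

Next suppose that $\dim U\le k$. Applying~\eqref{eq:halve} twice gives $U'$ with $R(U')\le R(U)/4+4.5\eps$. Extend $U'$ arbitrarily to a subspace $V$ of dimension $\min\{d,4k\}$. Some orthogonal map fixes $U'$ pointwise and moves every $w_i$ into $V$. The resulting network $f'$ has the same conditional expectation given $x_{U'}$ as $f$, and the same distance from it. Hence $\|f-f'\|\le2R(U')$.

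A grid on the parameters gives an $\eps$-net, of size $(k/\eps)^{O(k^2)}$, for the networks in $\Fk$ with weights in $V$. By median of means, $\poly(k/\eps)$ simulated points estimate $\|g-h\|^2$ within $\eps^2$ for all $g$ in the net. We evaluate $h$ at these points and project them onto $V$ only once. The minimizer $g$ of the estimate satisfies
\[
\|f-g\|\le\eps+\big(2R(U')+2\eps+\sqrt2\eps\big)\le R(U)/2+14\eps .
\]
Replace $U$ by the span of the weights of $g$. The new subspace has dimension at most $k$ and $R(U)\le\|f-g\|$. Start from $U=\{0\}$, where $R(U)\le1$, and repeat $\lceil\log_2(1/\eps)\rceil$ times. The final network has $\|f-g\|\le29\eps$. Polynomially many simulated points keep the total failure probability below $0.01$. \qed

\section{Computing Windows and Features}\label{app:low}

Here we prove Proposition~\ref{prop:low}. After the examples are projected onto $U$, all computation takes place in $U$. Recall that $k$ and $\dim U$ are at most $1/\delta$. There are $\delta^{-O(1)}$ randomized steps. We run each with failure probability a sufficiently large power of $\delta$, which affects only the exponents in the cost. The procedure aborts if it would exceed a stated bound on the number of examples or on the size of a list.

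\subsection{Implicit Moments in a Window}

Fix a window $(a,\theta)$ in $U$. Keep each example with probability $T(x)$, and set $\tilde x=\Lambda^{-1}x$. By~\eqref{eq:window}, an example is kept with probability $\theta$. For a kept example, $\tilde x$ is standard Gaussian and
\[
y=\sum_i\beta_i\phi(\ip{\tilde w_i}{\tilde x})+\xi,\qquad\tilde w_i=\frac{\Lambda w_i}{|\Lambda w_i|},\qquad\beta_i=\alpha_i|\Lambda w_i|\in[\theta\alpha_i,\alpha_i].
\]
Let $v_i$ be the projection of $\tilde w_i$ onto $U$.

Let $\zeta=\tilde x_U+\sqrt{-1}\,g$, where $g$ is an independent standard Gaussian in $U$. For a real tensor $A\in U^{\otimes t}$, define $X_A=\ip A{\zeta^{\otimes t}}/\sqrt{t!}$ using the bilinear pairing, and let $H_A(\tilde x_U)=\E_gX_A$. We use the following standard identities (see, e.g.,~\cite{DK25,Zhe26}). The function $H_A$ is a real combination of Hermite polynomials of degree exactly $t$. For $A,A'$ of order $t$,
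\[
\E[H_AH_{A'}]=\ip{\mathrm{Sym}\,A}{\mathrm{Sym}\,A'},\qquad\E|X_A|^2=2^t|\mathrm{Sym}\,A|^2 .
\]
Applying the second identity to $A\otimes A$ gives
\begin{equation}\label{eq:fourth}
\E|X_A|^4\le16^t|A|^4 .
\end{equation}
If a square-integrable function $F:\R\to\R$ has normalized Hermite coefficients $\hat F_t$, then
\begin{equation}\label{eq:hermite}
\E[F(\ip{\tilde w_i}{\tilde x})\mid\tilde x_U]=\sum_t\hat F_tH_{v_i^{\otimes t}}(\tilde x_U).
\end{equation}
For $t\ge1$, the ReLU has $|\hat\phi_{2t}|=(2t-3)!!/\sqrt{2\pi(2t)!}=\Theta(t^{-5/4})$.

Let $A$ have order $2t$ and $|A|\le1$. By~\eqref{eq:hermite}, the variable $y\,\mathrm{Re}\,X_A/\hat\phi_{2t}$ is an unbiased estimate of
\begin{equation}\label{eq:moment}
\sum_i\beta_i\ip A{v_i^{\otimes2t}} .
\end{equation}
By~\eqref{eq:fourth} and $\E y^4=O(1)$, its variance is $2^{O(t)}$.

\begin{lemma}[Compression; cf.~\cite{DK25,Zhe26}]\label{lem:compress}
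Let $t_0\ge1$ and $\eta\in(0,1)$. With $2^{O(t_0)}(\theta\eta\delta)^{-O(1)}$ examples and operations, one can compute matrices $Q_1,\dots,Q_{t_0}$, each with at most $k$ rows and with orthonormal rows, such that the following holds with probability $1-\eta$. The maps $\Phi_0=1$ and $\Phi_t=Q_t(\Phi_{t-1}\otimes I_U)$ satisfy
\[
|v_i^{\otimes t}-\Phi_t^T\Phi_tv_i^{\otimes t}|\le\eta\qquad\text{whenever }t\le t_0\text{ and }\alpha_i\ge\eta .
\]
\end{lemma}
\begin{proof}
Each $\Phi_t$ has orthonormal rows, and the recursion applies it to a product vector in polynomial time. Given $\Phi_{t-1}$, put $p_i=(\Phi_{t-1}\otimes I_U)v_i^{\otimes t}$. The matrix $\sum_i\beta_ip_ip_i^T$ has dimension at most $k\dim U$, and its entries have the form~\eqref{eq:moment}. Estimate it to spectral error $\gamma=\theta\eta^3/(2t_0)$ from fresh examples. Let the rows of $Q_t$ be the top $k$ eigenvectors of the estimate. Fact~\ref{fact:pca} gives $|p_i|^2-|Q_tp_i|^2\le2\gamma/\beta_i$. Since $|v_i|\le1$, induction on $t$ gives $|v_i|^{2t}-|\Phi_tv_i^{\otimes t}|^2\le2t\gamma/\beta_i\le\eta^2$.
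\end{proof}

\begin{lemma}[Decoding; cf.~\cite{Zhe26,LY26}]\label{lem:decode}
For each constant $c_1\in(0,1)$ there are $t=O(\log2k)$ and a randomized polynomial-time procedure that maps $Q_1,\dots,Q_t$ to $t$ unit vectors in $U$, with the following property. If $v\in U$ is a unit vector with $|\Phi_tv^{\otimes t}|\ge1/2$, then with probability at least $1/(16k)$ some output $u$ has $\sin(u,v)\le c_1$.
\end{lemma}
\begin{proof}
Let $\Phi_t$ have $r\le k$ rows, and set $B_t=I_r$. For $j=t,\dots,1$, define a symmetric matrix $R_j$ on $U$ by
\[
g^TR_jg=\|B_jQ_j(I\otimes g)\|_F^2/\|B_j\|_F^2 .
\]
It is positive semidefinite. Its trace is one because $Q_j$ has orthonormal rows. Output a top eigenvector of $R_j$. Then draw $g_j$ with density $g^TR_jg$ relative to the standard Gaussian, and set $B_{j-1}=B_jQ_j(I\otimes g_j)$. To draw $g_j$, choose an eigenvector of $R_j$ with probability equal to its eigenvalue. Use a symmetrized chi variable with three degrees of freedom along it, and standard normals in the other directions.

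The event $B_j=0$ has probability zero under this procedure. For the analysis, let $R_j$ be the normalized identity on that event. The joint density of the $g_j$, relative to independent standard Gaussians, is then $Z=\prod_jg_j^TR_jg_j=|B_0|^2/r$, and $B_0=\Phi_t(g_1\otimes\dots\otimes g_t)$. Taking expectations over independent standard Gaussians,
\begin{equation}\label{eq:decode}
\frac12\le|\Phi_tv^{\otimes t}|=\Big|\E\Big[B_0\prod_j\ip{g_j}v\Big]\Big|\le\sqrt k\;\E\Big[\sqrt Z\prod_j|\ip{g_j}v|\Big].
\end{equation}

Let $\mathcal E$ be the event that $v^TR_jv\le1-c_1^2/2$ for all $j$. For a fixed $R\succeq0$ of trace one with $p=v^TRv$, Jensen's inequality conditional on $\ip gv$ gives
\[
\E\big[\sqrt{g^TRg}\,|\ip gv|\big]\le\E\big[|G|\sqrt{pG^2+1-p}\big].
\]
The right side is continuous in $p$. It is below $1$ for $p<1$, by the equality case of Cauchy--Schwarz. So it is at most a constant $\mu<1$ for $p\le1-c_1^2/2$. Since $R_j$ depends only on $g_{j+1},\dots,g_t$, integrating $g_1,\dots,g_t$ in turn shows that $\mathcal E$ contributes at most $\mu^t$ to the last expectation in~\eqref{eq:decode}. By Cauchy--Schwarz, its complement contributes at most $\E[Z\one_{\mathcal E^c}]^{1/2}$.

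Choose $t$ with $\sqrt k\mu^t\le1/4$. Then $\E[Z\one_{\mathcal E^c}]\ge1/(16k)$, and this is the probability of $\mathcal E^c$ under the procedure. Finally, suppose that $v^TR_jv>1-c_1^2/2$. The eigenvalues of $R_j$ other than the largest then sum to less than $c_1^2/2$. The top eigenvector $u$ therefore has $\ip uv^2\ge1-c_1^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}(a)}

Let $c_1$ be a small universal constant, and let $J=\lceil2\log_2(1/\delta)\rceil$. We construct sets $A_0,\dots,A_J$, each of at most $k$ unit vectors in $U$, with the following property:
\begin{quote}
If $i$ is heavy, and either $j=0$ or $\rho_i\le c_12^{-j}$, then $(a,2^{-j})$ covers $w_i$ for some $a\in A_j$.
\end{quote}
The set $A_0$ consists of one arbitrary unit vector. Given $A_j$, put $\theta=2^{-j}$ and $\theta'=\theta/16$.

\emph{Candidates.} For each $a\in A_j$, apply Lemma~\ref{lem:compress} in the window $(a,\theta)$. Take $t_0=t$ from Lemma~\ref{lem:decode}, and take $\eta\le\min\{\delta^2,2^{-t-1}\}$ to be a fixed power of $\delta$. Run the decoder $O(k\log(1/\delta))$ times. For each output $u$, take $a'=\Lambda^{-1}u/|\Lambda^{-1}u|$ as a candidate.

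Let $i$ be heavy with $\rho_i\le c_1\theta/2$, and let $(a,\theta)$ cover $w_i$. In this window, $\tilde w_i$ is at distance $\rho_i/|\Lambda w_i|\le c_1$ from $U$. Hence $|v_i|\ge1/2$, and $v=v_i/|v_i|$ satisfies $|\Phi_tv^{\otimes t}|\ge1-2^t\eta\ge1/2$. With high probability, some output has $\sin(u,\tilde w_i)\le2c_1$.

We claim that the corresponding candidate has $\sin(a',w_i)=O(c_1\theta)$. This is immediate if $\theta=1$. If $\theta\le1/2$, then~\eqref{eq:window} gives $|\ip{\tilde w_i}a|\ge1/2$. So $u$ and $\tilde w_i$ are multiples of $a+p$ and $a+\tilde p$ for some $p,\tilde p\perp a$ with $|p-\tilde p|=O(c_1)$. Then $a'$ and $w_i$ are multiples of $a+\theta p$ and $a+\theta\tilde p$, which proves the claim. We fix $c_1$ so that $\sin(a',w_i)\le\theta'$.

\emph{Testing.} For each candidate $a'$, work in the window $(a',\theta')$ and consider the moment $\sum_l\beta_l\ip{a'}{v_l}^{2t'}$, which has the form~\eqref{eq:moment}. In this window,
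\[
\ip{a'}{v_l}^2=\frac{\theta'^2\ip{a'}{w_l}^2}{\theta'^2\ip{a'}{w_l}^2+\sin^2(a',w_l)} .
\]
This ratio is at least $1/3$ if $\sin(a',w_l)\le\theta'$, and at most $1/10$ if $\sin(a',w_l)>3\theta'$. Choose $t'=O(\log(1/\delta))$ so that $\gamma:=\theta'\delta^23^{-t'}\ge4\cdot10^{-t'}$. Estimate the moment within $\gamma/5$, and keep $a'$ if the estimate is at least $\gamma/2$. Every candidate within $\theta'$ of a heavy $w_i$ is kept. Every kept candidate is within $3\theta'$ of some $w_l$.

\emph{Pruning.} Let $A_{j+1}$ be a maximal set of kept candidates whose pairwise sines exceed $6\theta'$. No two of them are within $3\theta'$ of the same $w_l$, so $|A_{j+1}|\le k$. Each heavy $w_i$ with $\rho_i\le c_1\theta/2$ is within $7\theta'\le\theta/2$ of $A_{j+1}$, as required.

Let $\Omega=\{(a,2^{-j}):a\in A_j,\ 0\le j\le J\}$. For a heavy $i$, take the largest $j\le J$ to which the property applies. This gives a window $(a,\theta)\in\Omega$ that covers $w_i$ and satisfies
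\begin{equation}\label{eq:final}
\theta\le\delta^2\qquad\text{or}\qquad\rho_i>c_1\theta/2 .
\end{equation}
This proves part (a). \qed

\subsection{Proof of Proposition~\ref{prop:low}(b)}

Let $L=4\sqrt{\ln(1/\delta)}$. For each $(a,\theta)\in\Omega$, let $\mathcal S$ be the slab $\{|\ip ax|\le L\theta\}$. Apply Lemma~\ref{lem:compress} in this window, with $\eta\le\delta^5$ a fixed power of $\delta$ and with $t_0$ a large constant multiple of $\log(1/\delta)$. Draw and store $N=\delta^{-O(1)}$ standard Gaussian vectors $g_1,\dots,g_N\in U$. The window contributes two kinds of features:
\begin{enumerate}
\item[(i)] the coordinates of $\one\{\pm\ip ax>\gamma\}\,(1,x_U)$, for both signs and $\gamma\in\{0,L\theta\}$;
\item[(ii)] for $0\le t\le t_0$, the coordinates of
\[
\frac{\one_{\mathcal S}(x)}{N\sqrt{t!}}\sum_{l=1}^N\mathrm{Re}\,\Phi_t\big(\Lambda^{-1}x_U+\sqrt{-1}\,g_l\big)^{\otimes t}.
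\]
\end{enumerate}
Let $\chi_0$ collect the features of all windows.

\emph{Approximation.} Fix a heavy $i$ and its window from~\eqref{eq:final}. Orient $a$ so that $|w_i-a|\le\sqrt2\theta$. Let $F$ be either $\phi$ or the indicator of $(0,\infty)$, and let $\psi=\E[F(\ip{w_i}x)\mid x_U]$. We show that $\|\psi-\ip q{\chi_0}\|=O(\delta)$ for some $q$ with $|q|\le2$.

If $\theta\le\delta^2$, then $\|F(\ip{w_i}x)-F(\ip ax)\|=O(\delta)$. Conditional expectation does not increase this distance. The function $F(\ip ax)$ is a combination of features of kind (i) with coefficients of norm one, so this case is done.

Now suppose that $\rho_i>c_1\theta/2$. Outside $\mathcal S$, the signs of $\ip{w_i}x$ and $\ip ax$ differ only if $|\ip{w_i-a}x|\ge L\theta$. This has probability at most $2e^{-L^2/4}=2\delta^4$. By Cauchy--Schwarz, $\one_{\mathcal S^c}\psi$ is therefore within $O(\delta)$ of $\one\{\ip ax>L\theta\}\ip{u_i}x$ or of $\one\{\ip ax>L\theta\}$, according to the choice of $F$. Both are combinations of features of kind (i) with coefficients of norm at most one.

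On $\mathcal S$ we have $T\ge e^{-L^2/2}=\delta^8$. By~\eqref{eq:window}, every nonnegative function $\Psi$ satisfies
\begin{equation}\label{eq:slab}
\E[\one_{\mathcal S}(x)\Psi(x)]\le\delta^{-8}\,\E[\Psi(\Lambda\tilde x)],\qquad\tilde x\sim\mathcal N(0,I_d).
\end{equation}
It thus suffices to approximate $\psi(\Lambda\tilde x_U)$ within $O(\delta^5)$ by the features of kind (ii) with their indicator removed. By homogeneity, $\psi(\Lambda\tilde x_U)$ is the series~\eqref{eq:hermite} multiplied by $|\Lambda w_i|$ or by $1$. We have $\sum_t\hat F_t^2\le1$ and
\[
|v_i|^2=1-\rho_i^2/|\Lambda w_i|^2\le1-c_1^2/8 .
\]
Truncating the series at degree $t_0$ costs at most $|v_i|^{t_0}\le\delta^5$. Replacing each $v_i^{\otimes t}$ by $\Phi_t^T\Phi_tv_i^{\otimes t}$ costs at most $\eta$ in total, by orthogonality. What remains is
\[
\sum_{t\le t_0}\big\langle\hat F_t\Phi_tv_i^{\otimes t},\ \E_g\Phi_t\zeta^{\otimes t}/\sqrt{t!}\big\rangle,
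\]
whose coefficient vector has norm at most one. Replacing $\E_g$ by the real part of the average over $g_1,\dots,g_N$ changes the vector of features by at most $k2^{t_0+1}/N$ in expected squared norm. By Markov's inequality, the change has norm at most $\delta^5$ with high probability when $N$ is a large enough power of $1/\delta$. This proves the approximation claim.

\emph{Truncation and whitening.} By~\eqref{eq:fourth}, \eqref{eq:slab}, and Markov's inequality over the $g_l$, we have $\E|\chi_0|^4\le\delta^{-O(1)}$ with high probability. Let $\chi_1=\chi_0\one\{|\chi_0|\le M\}$, where $M$ is a large enough power of $1/\delta$. Then $\E|\chi_0-\chi_1|^2\le\E|\chi_0|^4/M^2\le\delta^2$.

Estimate $\E[\chi_1\chi_1^T]$ to spectral error $\delta^3$ by simulation. For each eigenvector $e$ in an orthonormal eigenbasis of the estimate, with eigenvalue $\mu\ge\delta^2$, take $\ip e{\chi_1}/\sqrt\mu$ as a coordinate of $\chi$. Then $|\chi|\le M/\delta$ and $\op{\E[\chi\chi^T]-I}\le\delta$. Dropping the other eigenvectors changes $\ip q{\chi_1}$ by $O(\delta)$ when $|q|\le2$. Hence each $\psi$ above is within $O(\delta)$ of the span of the coordinates of $\chi$.

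The self-adjoint operator $\psi\mapsto\ip{\E[\psi\chi]}\chi$ has this span as its range, and its nonzero eigenvalues are those of $\E[\chi\chi^T]$. It is therefore within $\delta$ of the orthogonal projection onto the span. Since $\|\psi\|\le1$, part (b) follows. \qed

\end{document}
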